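# Removing the correction term from the coverage guarantee of cross-conformal prediction and CV+

Claude

*Autonomous unpublished manuscript*

## Abstract

Barber et al. (2021) proved that the jackknife+, run at level $\alpha$, has marginal coverage at least $1-2\alpha$. For its $K$-fold counterparts, CV+ and the cross-conformal predictor of Vovk (2015), the published guarantees are weaker by an additive term that can be of order $n^{-1/2}$, where $n$ is the sample size. We prove that this term is unnecessary: the unmodified methods have coverage at least $1-2\alpha$ for every $n$, $K$ and $\alpha$. The folds may have different sizes and use different algorithms, and the result extends to repeated cross-validation and to covariate shift. The proof combines a pairwise comparison argument with a variance inequality for random permutations. Examples show that our bound is attained with two folds, that it is asymptotically attained with many folds, and that it fails for algorithms that exploit the order of the data.

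## 1 Introduction

Conformal prediction turns the output of any learning algorithm into a prediction set with finite-sample coverage (Vovk et al., 2005). Its full version refits the model for each candidate response. Its split version fits once, but gives up part of the sample for calibration (Papadopoulos et al., 2002).

Cross-validation offers a compromise. Cross-conformal prediction (Vovk, 2015) and CV+ (Barber et al., 2021) need $K$ fits and use every observation for both training and calibration. When $K=n$, CV+ becomes the jackknife+, whose coverage is at least $1-2\alpha$. For general $K$, the standard guarantee is $1-2\alpha-\sqrt{2/n}$, obtained as the better of two bounds with unrelated proofs. To our knowledge, it has remained open whether using fewer folds can really push coverage below $1-2\alpha$.

The question matters at ordinary sample sizes. With $100$ observations, ten folds and $\alpha=0.05$, the better of the two bounds certifies a coverage of about $0.82$, whereas the jackknife+ is certified at $0.90$. Moreover, the correction does not shrink with $\alpha$, so it dominates the guarantee when high coverage is required.

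In this work we settle the question. For exchangeable data and any symmetric algorithm, both $K$-fold methods have coverage at least $1-2\alpha$, with no remainder term. The prediction sets are left unchanged, so the guarantee applies to the methods as they are currently used.

Section 2 gives the setup and discusses earlier work. Section 3 recalls the methods and their known guarantees. Section 4 contains the new results, and Section 5 studies their sharpness. All proofs are in Appendix A.

## 2 Problem setup and related work

We observe $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$ for $i\in[n]=\{1,\dots,n\}$, with $n\ge2$. We seek a set that contains the response $Y_{n+1}$ of a test point with features $X_{n+1}$. Except in Section 4.3, the points $Z_1,\dots,Z_{n+1}$ are exchangeable. We do not require that they extend to a longer exchangeable sequence. The level is $\alpha\in(0,1)$.

For $I\subseteq[n]$, write $\mathcal D_{-I}=(Z_i:i\in[n]\setminus I)$. A real-valued score $s(z;\mathcal D)$ measures how poorly $z$ agrees with a model trained on $\mathcal D$. The main example is the residual score $|y-\hat\mu_{\mathcal D}(x)|$.

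A score is *symmetric* if it does not depend on the order of the points in $\mathcal D$. It may also depend on a random seed that is independent of the data. Scores are assumed symmetric unless stated otherwise, and Remark 4.5 explains how to enforce this for any algorithm. Folds are always chosen independently of the data.

### 2.1 Related work

The closest results are those of Vovk et al. (2018) and Barber et al. (2021, Theorem 4), both stated in Section 3.2. The first rests on the validity of twice the average of dependent p-values (Rüschendorf, 1982; Vovk and Wang, 2020). The second counts wins in a tournament between data points, and our proof borrows that pairwise comparison. Angelopoulos et al. (2024, Chapter 6) give a textbook account.

Gasparin and Ramdas (2025) observe that the fold p-values are exchangeable. They then use the merging rules of Gasparin et al. (2025) to shrink cross-conformal sets while retaining the existing guarantees, and we apply their two devices in Section 4.4. Our main inequality says that the cross-conformal statistic is a p\*-value in the sense of Wang (2024). A recent preprint (arXiv:2612.13491) also studies the jackknife+ and its $K$-fold version through p\*-values. Weighted conformal methods for covariate shift are due to Tibshirani et al. (2019), with jackknife+ and $K$-fold versions in Prinster et al. (2022, 2023).

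The constant $2$ in Lemma 4.1 is the variance form of the Brascamp–Lieb inequalities on the symmetric group (Carlen et al., 2006; Barthe et al., 2011). We include a short proof based on the commutation argument of the latter paper. Our passage from an eigenvalue bound to a probability bound is in the spirit of Hoffman's ratio bound (see Godsil and Royle, 2001).

## 3 Cross-conformal prediction and CV+

### 3.1 The prediction sets

Partition $[n]$ into folds $I_1,\dots,I_K$. For a candidate response $y$, let

$$
R_k(y)=\sum_{i\in I_k}\mathbf 1\big\{s((X_{n+1},y);\mathcal D_{-I_k})\le s(Z_i;\mathcal D_{-I_k})\big\},
\qquad L(y)=\sum_{k=1}^K R_k(y). \tag{1}
$$

The cross-conformal set is

$$
\hat C^{\rm cross}_\alpha=\{y:P(y)>\alpha\},\qquad P(y)=\frac{1+L(y)}{n+1}. \tag{2}
$$

With $r=\lfloor\alpha(n+1)\rfloor$, a point $y$ is excluded exactly when $L(y)\le r-1$.

For the residual score, attach to each $i\in I_k$ the closed interval with center $\hat\mu_{\mathcal D_{-I_k}}(X_{n+1})$ and radius $|Y_i-\hat\mu_{\mathcal D_{-I_k}}(X_i)|$. The CV+ interval $\hat C^{\rm CV+}_\alpha$ runs from the $r$-th smallest left endpoint to the $r$-th largest right endpoint. It is the whole line if $r=0$. Since $L(y)$ counts the intervals that contain $y$, we have

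$$
\hat C^{\rm cross}_\alpha\subseteq\hat C^{\rm CV+}_\alpha. \tag{3}
$$

### 3.2 Known guarantees

Suppose that all folds have size $m=n/K$. Each $P_k=(1+R_k(Y_{n+1}))/(m+1)$ is a valid p-value. By averaging them, Vovk et al. (2018) obtain

$$
\mathbb P\big(Y_{n+1}\in\hat C^{\rm cross}_\alpha\big)\ge1-2\alpha-2(1-\alpha)\frac{K-1}{n+K}. \tag{4}
$$

For iid data, Barber et al. (2021) complete the test point to an additional fold and obtain

$$
\mathbb P\big(Y_{n+1}\in\hat C^{\rm CV+}_\alpha\big)\ge1-2\alpha-\frac{1-K/n}{K+1}. \tag{5}
$$

The first bound is useful for small $K$ and the second for large $K$. Both corrections have order $n^{-1/2}$ when $K$ has order $\sqrt n$.

**Remark 3.1.** Replacing $P(y)$ by $(K+L(y))/(n+K)$ gives the *modified* cross-conformal set, which is known to have coverage at least $1-2\alpha$. This modification counts the test point once per fold. It enlarges the set, and returns all of $\mathcal Y$ whenever $\alpha<K/(n+K)$. We show that counting the test point once is enough.

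## 4 New coverage guarantees

### 4.1 Balanced designs

Our argument does not need disjoint folds. A *balanced design* is a family of nonempty hold-out sets $I_1,\dots,I_B\subseteq[n]$ with weights $w_b>0$ such that

$$
\sum_{b:\,i\in I_b}w_b=1\qquad\text{for every } i\in[n]. \tag{6}
$$

Any partition with unit weights is balanced, whatever the fold sizes. So is a collection of $T$ partitions with weights $1/T$, and so is exhaustive leave-$m$-out cross-validation with equal weights.

Each hold-out set may have its own symmetric score $s_b$. Define $R_b(y)$ as in (1) using $s_b$, put $L(y)=\sum_b w_bR_b(y)$, and keep definition (2). Throughout, let

$$
\gamma=\begin{cases}K/(K-1)&\text{for a partition into }K\ge2\text{ equal folds},\\ 2&\text{for any other balanced design}.\end{cases}
$$

In all cases $1\le\gamma\le2$.

We begin with two results on random permutations. The first limits the total variance that the hold-out sets can explain, however many of them there are.

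**Lemma 4.1.** *Let $\sigma$ be a uniformly random bijection from $[n]$ to a set of size $n$. For every balanced design and every real function $h=h(\sigma)$,*

$$
\sum_b w_b\operatorname{Var}\big(\mathbb E[h\mid\sigma(I_b)]\big)\le\gamma\operatorname{Var}(h).
$$

Now let $\pi$ be a uniformly random permutation of $[n+1]$, which assigns the data point with label $\pi(i)$ to position $i$. Write

$$
J=\pi(n+1),\qquad H_b=\pi(I_b\cup\{n+1\}).
$$

Thus $J$ is the label of the test point, and $H_b$ is the set of labels unseen by the $b$-th fit.

**Proposition 4.2.** *Let $G=G(\pi)$ be a real function, and put $g_b(u,H)=\mathbb E[G\mid J=u,\,H_b=H]$. For every balanced design,*

$$
\sum_b w_b\,\mathbb E\Big[g_b(J,H_b)\sum_{v\in H_b\setminus\{J\}}g_b(v,H_b)\Big]\ \ge\ n(\mathbb EG)^2-\gamma\operatorname{Var}(G). \tag{7}
$$

For a partition into $K$ folds, completing a square separately in each fold gives (7) with $K$ in place of $\gamma$. That leads to a correction of order $K/n$, as in (4). To avoid it, we split $G$ into a part that depends only on $J$ and a remainder. Balance lets us treat the first part in all folds at once, and it makes the cross terms cancel. Only the remainder is treated fold by fold, and Lemma 4.1 bounds its total contribution.

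### 4.2 Coverage of cross-conformal prediction and CV+

Write $P=P(Y_{n+1})$ and $L=L(Y_{n+1})$, and define

$$
P^*=\frac{L+\gamma/2}{n+\gamma}.
$$

Note that $P^*\le P$.

**Theorem 4.3.** *Suppose that the data are exchangeable, the design is balanced and the scores are symmetric. Then*

$$
\mathbb E(t-P)_+\le\mathbb E(t-P^*)_+\le t^2/2\qquad\text{for all }t\ge0. \tag{8}
$$

*In particular,*

$$
\mathbb P\big(Y_{n+1}\in\hat C^{\rm cross}_\alpha\big)\ge1-2\alpha.
$$

For partitions, $L$ is an integer and the bound can be stated more precisely.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let the design be any partition of $[n]$, and let $r=\lfloor\alpha(n+1)\rfloor\ge1$. Then*

$$
\mathbb P\big(Y_{n+1}\notin\hat C^{\rm cross}_\alpha\big)\le\frac{2r-2+\gamma}{n+\gamma}\le2\alpha. \tag{9}
$$

*The same bound holds for $\hat C^{\rm CV+}_\alpha$.*

**Remark 4.5 (Algorithms that are not symmetric).** All results of this section hold for an arbitrary algorithm if each training set is shuffled before fitting. The shuffles must be uniform, and independent of each other and of everything else. This is verified in Appendix A.

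### 4.3 Covariate shift

Suppose that the law of $(Z_1,\dots,Z_{n+1})$ has a density proportional to $\lambda(z_{n+1})$ with respect to some exchangeable law, where $\lambda>0$ is known. This covers iid training data together with an independent test point whose likelihood ratio is $\lambda$. Covariate shift is the case in which $\lambda$ depends only on the features.

With $z=(X_{n+1},y)$, the weighted cross-conformal statistic is

$$
P^\lambda(y)=\frac{\lambda(z)+\sum_b w_b\sum_{i\in I_b}\lambda(Z_i)\,\mathbf 1\{s_b(z;\mathcal D_{-I_b})\le s_b(Z_i;\mathcal D_{-I_b})\}}{\lambda(z)+\sum_{i=1}^n\lambda(Z_i)}.
$$

**Theorem 4.6.** *In this setting, for every balanced design and symmetric scores, $\mathbb E(t-P^\lambda(Y_{n+1}))_+\le t^2/2$ for all $t\ge0$. In particular, $\{y:P^\lambda(y)>\alpha\}$ has coverage at least $1-2\alpha$.*

No bound on the likelihood ratio is needed.

### 4.4 Repeated and randomized cross-conformal prediction

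Inequality (8) is stronger than a coverage statement. It allows the running-average and randomization devices of Gasparin and Ramdas (2025) to be applied directly to $P$.

Let $P^{(1)}(y),P^{(2)}(y),\dots$ be computed on the same data from iid draws of a balanced design and its seeds. Let $U$ be uniform on $(0,1)$ and independent of everything else.

**Theorem 4.7.** *For exchangeable data and symmetric scores, each of the sets*

$$
\Big\{y:\frac1T\sum_{j=1}^TP^{(j)}(y)>\alpha\ \text{ for all }T\ge1\Big\}
\qquad\text{and}\qquad
\big\{y:P(y)>(2-U)\alpha\big\}
$$

*has coverage at least $1-2\alpha$. The same holds with $P^\lambda$ in the setting of Section 4.3.*

An analyst can therefore repeat $K$-fold cross-validation, watch the resulting set, and stop at any time. The repetitions cost neither a correction term nor a second factor of two.

## 5 Sharpness of the results

The examples in this section use residual scores and apply to both $\hat C^{\rm cross}_\alpha$ and $\hat C^{\rm CV+}_\alpha$. All folds have size $m$.

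### 5.1 The factor of two

Barber et al. (2021) showed that the factor of two is asymptotically necessary for the jackknife+. It remains necessary with folds of any size.

**Proposition 5.1.**

*(a) Let $K=2$, let $m$ be even, and let $1\le r\le m+1$. There are exchangeable data and a deterministic symmetric algorithm whose miscoverage is exactly $2r/(n+2)$. Thus the first inequality in (9) is an equality.*

*(b) Let $0<\beta<2\alpha\le1$. There are an iid distribution and a randomized symmetric algorithm whose miscoverage is at least $\beta-o(1)$ as $K\to\infty$, uniformly in $m$.*

### 5.2 The role of symmetry

Bound (4) uses only the validity of the fold p-values, so it holds without symmetry. The next result shows that validity of the fold p-values cannot yield Theorem 4.3, even when combined with their exchangeability.

**Proposition 5.2.** *Fix $K\ge3$ and take $\alpha=1/(n+1)$. For each $m$ there are exchangeable data and an order-dependent algorithm such that $P_1,\dots,P_K$ are valid and exchangeable, while the miscoverage is at least $(K-o(1))\alpha$ as $m\to\infty$.*

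A correction of order $K/n$ is therefore necessary for order-dependent algorithms. By Remark 4.5, shuffling the training sets removes it.

## 6 Discussion

We have shown that $K$-fold cross-conformal prediction and CV+ satisfy the same $1-2\alpha$ guarantee as the jackknife+. Running either method at level $\alpha/2$ therefore gives coverage at least $1-\alpha$ with $K$ fits. Table 1 compares the bounds.

| $n$ | $K$ | $\alpha$ | Better of (4) and (5) | Corollary 4.4 |
|---|---|---|---|---|
| 100 | 5 | 0.1 | 0.731 | 0.809 |
| 100 | 10 | 0.05 | 0.818 | 0.909 |
| 400 | 20 | 0.025 | 0.904 | 0.952 |
| 1000 | 10 | 0.005 | 0.972 | 0.990 |

*Table 1: Guaranteed coverage of CV+ with equal folds, rounded down.*

Our results concern marginal coverage, and we do not claim that (9) is attained for a fixed $K\ge3$. The proof also requires that the design be balanced and that every held-out point be used for calibration. It does not cover independent random splits that hold out some points more often than others.

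## A Proofs of the results

### Proof of Lemma 4.1

Assume without loss of generality that $\mathbb Eh=0$. We work in the finite-dimensional space of functions of $\sigma$, with inner product $\langle f,f'\rangle=\mathbb E[ff']$. Let $\Pi_b=\mathbb E[\,\cdot\mid\sigma(I_b)]$, which is an orthogonal projection, and let $\Pi=\sum_bw_b\Pi_b$. We must show that $\langle h,\Pi h\rangle\le\gamma\|h\|^2$.

*General balanced designs.* For a permutation $\rho$ of $[n]$, put $(T_\rho f)(\sigma)=f(\sigma\circ\rho)$. Then $\Pi_b$ is the average of $T_\rho$ over all $\rho$ with $\rho(I_b)=I_b$. Define

$$
\Delta_{ij}=\mathrm{Id}-T_{(i\,j)},\qquad
\Delta=\sum_{i<j}\Delta_{ij},\qquad
\Delta^{(b)}=\sum_{i\in I_b,\ j\notin I_b}\Delta_{ij}.
$$

Each $T_{(i\,j)}$ is a self-adjoint involution, so these operators are positive semidefinite. Since transpositions generate the symmetric group, the kernel of $\Delta$ consists of the constants.

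The identity $T_\rho\Delta_{ij}T_\rho^{-1}=\Delta_{\rho(i)\rho(j)}$ shows that $\Pi_b$ commutes with both $\Delta$ and $\Delta^{(b)}$. Also, $\Delta_{ij}\Pi_b=0$ when $i$ and $j$ are both inside or both outside $I_b$. Hence

$$
\Delta\Pi_b=\Delta^{(b)}\Pi_b\preceq\Delta^{(b)},
$$

because $\Delta^{(b)}(\mathrm{Id}-\Pi_b)$ is a product of commuting positive semidefinite operators.

By (6), the sets that contain exactly one of $i$ and $j$ have total weight at most $2$. Therefore

$$
\Delta\Pi\preceq\sum_bw_b\Delta^{(b)}\preceq2\Delta.
$$

The self-adjoint operators $\Delta$ and $\Pi$ commute and preserve the mean-zero functions, so they have a common orthonormal eigenbasis on that subspace. The eigenvalues of $\Delta$ there are positive. Those of $\Pi$ are consequently at most $2$.

*Equal folds.* Let $n=Km$. For a function $\phi$ on $m$-subsets, let $(A\phi)(C)$ be the average of $\phi$ over the $m$-subsets disjoint from $C$. This is the normalized adjacency operator of the Kneser graph. Its eigenvalues on mean-zero functions are

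$$
\theta_d=(-1)^d\prod_{j=0}^{d-1}\frac{m-j}{n-m-j},\qquad d=1,\dots,m
$$

(Godsil and Royle, 2001, Section 9.4). Each factor in the product is at most $1/(K-1)$, so

$$
-\frac1{K-1}\le\theta_d\le\frac1{(K-1)^2}.
$$

Write $\Pi_kh=\phi_k(\sigma(I_k))$, and decompose $\phi_k=\sum_d\phi_{k,d}$ along the corresponding orthogonal eigenspaces. For $k\ne l$, the pair $(\sigma(I_k),\sigma(I_l))$ is a uniform pair of disjoint $m$-subsets. Thus

$$
\|\Pi h\|^2=\sum_k\|\phi_k\|^2+\sum_{k\ne l}\langle\phi_k,A\phi_l\rangle
=\sum_d\Big[(1-\theta_d)\sum_k\|\phi_{k,d}\|^2+\theta_d\Big\|\sum_k\phi_{k,d}\Big\|^2\Big].
$$

We have $0\le\|\sum_k\phi_{k,d}\|^2\le K\sum_k\|\phi_{k,d}\|^2$. The bracket is therefore at most $\sum_k\|\phi_{k,d}\|^2$ multiplied by

$$
\max\{1-\theta_d,\ 1+(K-1)\theta_d\}\le\frac K{K-1}=\gamma.
$$

It follows that $\|\Pi h\|^2\le\gamma\sum_k\|\phi_k\|^2=\gamma\langle h,\Pi h\rangle$. By Cauchy–Schwarz, $\langle h,\Pi h\rangle^2\le\gamma\|h\|^2\langle h,\Pi h\rangle$, which proves the claim. ∎

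### Proof of Proposition 4.2

Given $H_b$, the label $J$ is uniform on $H_b$. For functions $\phi,\psi$ of pairs $(u,H)$ with $u\in H$, define

$$
\begin{aligned}
Q_b(\phi,\psi)&=\mathbb E\Big[\phi(J,H_b)\sum_{v\in H_b\setminus\{J\}}\psi(v,H_b)\Big]\\
&=\mathbb E\Big[\frac1{|H_b|}\sum_{\substack{u,v\in H_b\\u\ne v}}\phi(u,H_b)\psi(v,H_b)\Big].
\end{aligned}\tag{10}
$$

This bilinear form is symmetric, and the left side of (7) is $\sum_bw_bQ_b(g_b,g_b)$.

Let $a(u)=\mathbb E[G\mid J=u]$ and $h_b(u,H)=g_b(u,H)-a(u)$. Then

$$
Q_b(g_b,g_b)=Q_b(a,a)+2Q_b(h_b,a)+Q_b(h_b,h_b).
$$

By (6), for every $\pi$,

$$
\sum_bw_b\sum_{v\in H_b\setminus\{J\}}a(v)=\sum_{i=1}^na(\pi(i))=(n+1)\mathbb EG-a(J). \tag{11}
$$

*First term.* Identity (11) gives

$$
\sum_bw_bQ_b(a,a)=(n+1)(\mathbb EG)^2-\mathbb E[a(J)^2]=n(\mathbb EG)^2-\operatorname{Var}(a(J)).
$$

*Cross term.* We have $h_b(J,H_b)=\mathbb E[G-a(J)\mid J,H_b]$, and $\sum_{v\in H_b\setminus\{J\}}a(v)$ is a function of $(J,H_b)$. The tower property and (11) give

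$$
\sum_bw_bQ_b(h_b,a)=\mathbb E\big[(G-a(J))\big((n+1)\mathbb EG-a(J)\big)\big]=0,
$$

because $\mathbb E[G-a(J)\mid J]=0$.

*Last term.* Completing the square in (10),

$$
Q_b(h_b,h_b)=\mathbb E\Big[\frac1{|H_b|}\Big(\sum_{u\in H_b}h_b(u,H_b)\Big)^2\Big]-\mathbb E[h_b(J,H_b)^2]\ge-\mathbb E[h_b(J,H_b)^2].
$$

Given $J$, the restriction of $\pi$ to $[n]$ is a uniform bijection onto $[n+1]\setminus\{J\}$, and knowing $H_b$ is the same as knowing $\pi(I_b)$. Applying Lemma 4.1 conditionally on $J$ yields

$$
\sum_bw_b\,\mathbb E[h_b(J,H_b)^2]\le\gamma\,\mathbb E[\operatorname{Var}(G\mid J)].
$$

Adding the three contributions, the left side of (7) is at least

$$
n(\mathbb EG)^2-\operatorname{Var}(a(J))-\gamma\,\mathbb E[\operatorname{Var}(G\mid J)].
$$

Since $\gamma\ge1$, the law of total variance completes the proof. ∎

### Proof of Theorems 4.3 and 4.6

We treat both results together. Theorem 4.3 corresponds to $\lambda\equiv1$. Condition on the design and on all seeds.

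*Step 1: reduction to a finite population.* Let $\mathbb E_{\rm ex}$ denote expectation under the exchangeable reference law, and rescale $\lambda$ so that $\mathbb E_{\rm ex}\lambda(Z_{n+1})=1$. Put

$$
\bar\lambda=\frac1{n+1}\sum_{u=1}^{n+1}\lambda(Z_u),\qquad\omega_u=\frac{\lambda(Z_u)}{(n+1)\bar\lambda}.
$$

For every measurable $\Phi\ge0$, exchangeability gives

$$
\mathbb E\,\Phi(Z_1,\dots,Z_{n+1})=\mathbb E_{\rm ex}\Big[\bar\lambda\sum_\pi\frac{\omega_{\pi(n+1)}}{n!}\,\Phi(Z_{\pi(1)},\dots,Z_{\pi(n+1)})\Big].
$$

Since $\mathbb E_{\rm ex}\bar\lambda=1$, it suffices to bound the sum over $\pi$ for fixed values $z_1,\dots,z_{n+1}$. These values need not be distinct.

Write $\mathbb E_0$ for expectation over a uniform $\pi$, and $\mathbb E_\omega$ for expectation under the probabilities $\omega_{\pi(n+1)}/n!$. For any function $f(\pi)$,

$$
\mathbb E_\omega f=(n+1)\,\mathbb E_0[\omega_Jf]. \tag{12}
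$$

The $b$-th model is trained on the labels outside $H_b$. By symmetry, the score that it assigns to label $u$ is a function $s_b(u,H_b)$. Define

$$
M_b=\sum_{v\in H_b\setminus\{J\}}\omega_v\,\mathbf 1\{s_b(J,H_b)\le s_b(v,H_b)\},\qquad M=\sum_bw_bM_b,
$$

and

$$
V=\frac{n+1}{n+\gamma}\Big(M+\frac\gamma2\,\omega_J\Big).
$$

On the permuted data, $P^\lambda(Y_{n+1})=M+\omega_J\ge V$. When $\lambda\equiv1$, we have $V=P^*$. It remains to prove that $\mathbb E_\omega(t-V)_+\le t^2/2$.

*Step 2: pairwise comparison.* Fix $t\ge0$ and set

$$
F=\mathbf 1\{V<t\},\qquad q=\mathbb E_\omega F,\qquad G=\omega_JF.
$$

Define $g_b$ from $G$ as in Proposition 4.2, under $\mathbb E_0$. Then $0\le g_b(u,H)\le\omega_u$. For distinct $u,v\in H$, at least one of the two indicators below equals one, so

$$
\begin{aligned}
&g_b(u,H)\,\omega_v\,\mathbf 1\{s_b(u,H)\le s_b(v,H)\}+g_b(v,H)\,\omega_u\,\mathbf 1\{s_b(v,H)\le s_b(u,H)\}\\
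&\qquad\ge g_b(u,H)\,g_b(v,H).
\end{aligned}\tag{13}
$$

The variable $M_b$ is a function of $(J,H_b)$, and under $\mathbb E_0$ the label $J$ is uniform on $H_b$ given $H_b$. Hence

$$
\mathbb E_0[GM_b]=\mathbb E_0\Big[\frac1{|H_b|}\sum_{\substack{u,v\in H_b\\u\ne v}}g_b(u,H_b)\,\omega_v\,\mathbf 1\{s_b(u,H_b)\le s_b(v,H_b)\}\Big].
$$

Pairing $(u,v)$ with $(v,u)$ and using (13) gives $2\,\mathbb E_0[GM_b]\ge Q_b(g_b,g_b)$.

*Step 3: conclusion.* Sum over $b$ with weights $w_b$ and apply Proposition 4.2:

$$
2\,\mathbb E_0[GM]\ge(n+\gamma)(\mathbb E_0G)^2-\gamma\,\mathbb E_0[G^2].
$$

Multiply by $n+1$. Using (12) and $G^2=\omega_J^2F$, we obtain

$$
2\,\mathbb E_\omega[FM]+\gamma\,\mathbb E_\omega[F\omega_J]\ge\frac{n+\gamma}{n+1}\,q^2.
$$

This says that $\mathbb E_\omega[FV]\ge q^2/2$. Therefore

$$
\mathbb E_\omega(t-V)_+=tq-\mathbb E_\omega[FV]\le tq-\frac{q^2}2\le\frac{t^2}2.
$$

By Step 1, this proves (8) and the corresponding inequality in Theorem 4.6.

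Finally, suppose that a random variable $W$ satisfies $\mathbb E(t-W)_+\le t^2/2$ for all $t\ge0$. Then, for every $c>0$,

$$
\mathbb P(W\le c)\le\frac{\mathbb E(2c-W)_+}{c}\le2c. \tag{14}
$$

Taking $c=\alpha$ gives both coverage statements. ∎

### Proof of Corollary 4.4

Miscoverage is the event $L\le r-1$, or equivalently $P^*\le(r-1+\gamma/2)/(n+\gamma)$. The first inequality in (9) follows from (8) and (14). The second follows from $1\le\gamma\le2$ and $r\le\alpha(n+1)$. Inclusion (3) gives the statement for CV+. ∎

### Proof of Remark 4.5

Symmetry was used only in Step 1 above, to express the scores as functions of $(u,H_b)$.

Given $\pi$, the shuffled training lists are independent uniform orderings of the sets $[n+1]\setminus H_b$. We get the same joint law by sorting the labels in each set and then applying independent uniform permutations $\rho_b$, drawn independently of $\pi$. Conditional on these permutations, the $b$-th training list depends only on $H_b$. Steps 2 and 3 then apply without change. ∎

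### Proof of Theorem 4.7

Let $E_j=(2-P^{(j)}(Y_{n+1})/\alpha)_+$. By (8) with $t=2\alpha$, we have $\mathbb EE_j\le2\alpha$. The $E_j$ are iid given the data, and hence exchangeable.

The exchangeable Markov inequality (Ramdas and Manole, 2026) states that any nonnegative exchangeable sequence satisfies

$$
\mathbb P\Big(\exists\,T\ge1:\ \frac1T\sum_{j=1}^TE_j\ge1\Big)\le\mathbb EE_1.
$$

If the average of the first $T$ statistics is at most $\alpha$, then the average of $E_1,\dots,E_T$ is at least $1$. This proves the claim for the first set.

For the second set,

$$
\mathbb P\big(P\le(2-U)\alpha\big)=\mathbb P(U\le2-P/\alpha)\le\mathbb E(2-P/\alpha)_+\le2\alpha.
$$

The weighted case follows in the same way from Theorem 4.6. ∎

### Proof of Proposition 5.1

In this proof and the next, all responses are zero and all predictions are nonnegative. The residual score of a point is then its prediction, and $L$ counts the left endpoints in Section 3.1 that are at most zero. All right endpoints are nonnegative. Both prediction sets therefore miss the response exactly when $L\le r-1$.

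*(a)* Let $(X_1,\dots,X_{n+1})$ be a uniform permutation of $[2m+1]$. Consider the graph whose vertices are the $m$-subsets of $[2m+1]$, with two subsets adjacent when they are disjoint. The two training sets form a uniformly random edge, and the one element missed by this edge is $X_{n+1}$. The $m+1$ edges at a vertex $C$ thus correspond to the $m+1$ elements outside $C$.

The graph is vertex-transitive and has odd degree, so each component has even order. A connected vertex-transitive graph of even order has a perfect matching (Godsil and Royle, 2001, Section 3.5). Remove a perfect matching from the graph. What remains is regular of even degree $m$, so it splits into $m/2$ spanning 2-regular subgraphs (Petersen, 1891).

Take $\lfloor r/2\rfloor$ of these subgraphs, indexed by $j=0,\dots,\lfloor r/2\rfloor-1$, and orient their cycles. Give each edge of the $j$-th subgraph the number $j$ at its tail and the number $r-1-j$ at its head. If $r$ is odd, also give each matching edge the number $(r-1)/2$ at both ends. Every vertex has now used each of $0,\dots,r-1$ exactly once. Number its remaining edges $r,\dots,m$ in any order.

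For $x\notin C$, let $c_C(x)$ be the number at $C$ of the edge corresponding to $x$. Define $\hat\mu_C(x)=m+1-c_C(x)$ for $x\notin C$, and $\hat\mu_C(x)=0$ otherwise. This algorithm is symmetric. In the fold whose training set is $C$, we have $R_k(Y_{n+1})=c_C(X_{n+1})$.

Hence $L$ is the sum of the two numbers on a uniformly random edge. The edges selected above form a fraction $r/(m+1)=2r/(n+2)$ of all edges, and each has sum $r-1$. The miscoverage is therefore at least $2r/(n+2)$, and Corollary 4.4 gives equality.

*(b)* Let the $X_i$ be iid uniform on $[0,1]$. Each fit ignores its training data, draws a fresh uniform seed $\xi_k\in[0,1]$, and returns

$$
\hat\mu_k(x)=\mathbf 1\{x\le\beta\}\,\big(1+\operatorname{frac}(x/\beta+\xi_k)\big),
$$

where $\operatorname{frac}$ denotes the fractional part.

Condition on $X_{n+1}=x\le\beta$. The variables $U_k=\operatorname{frac}(x/\beta+\xi_k)$ are iid uniform. Given these, the counts $R_k(Y_{n+1})$ are independent with laws $\mathrm{Binomial}(m,\beta(1-U_k))$. Thus $L/n$ is an average of $K$ iid variables in $[0,1]$ with mean $\beta/2$.

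Since $P\le L/n+1/K$, Hoeffding's inequality gives, for $K>1/(\alpha-\beta/2)$,

$$
\mathbb P(P\le\alpha)\ge\beta\Big(1-\exp\{-2K(\alpha-\beta/2-1/K)^2\}\Big).
$$

The right side does not depend on $m$, and it tends to $\beta$ as $K\to\infty$. ∎

### Proof of Proposition 5.2

Let $(X_1,\dots,X_{n+1})$ be a uniform permutation of $[n+1]$, and let the folds be consecutive blocks of positions. From its ordered training list, an algorithm can recover the feature sets of its $K-1$ training folds.

Define a hypergraph whose vertices are the unordered collections of $K-1$ disjoint $m$-subsets of $[n+1]$. Each unordered collection of $K$ disjoint $m$-subsets defines an edge, consisting of the $K$ vertices obtained by deleting one subset. Every vertex has degree $m+1$, and two distinct vertices lie in at most one common edge. The data determine a uniformly random edge, and the one element that it leaves uncovered is $X_{n+1}$.

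We use the theorem of Pippenger and Spencer (1989). For fixed $K$ and $D\to\infty$, it states that the edges of a $K$-uniform, $D$-regular hypergraph in which any two vertices share $o(D)$ edges can be partitioned into $(1+o(1))D$ matchings. In our case, some matching therefore contains at least a fraction $(1-o(1))/(m+1)$ of all edges. Fix such a matching.

If the vertex determined by the training list lies in an edge of the matching, the algorithm predicts $1$ at the element left uncovered by that edge, and $0$ elsewhere. Otherwise it predicts $0$ everywhere.

When the edge determined by the data belongs to the matching, all $K$ fits give the test point score $1$ and every calibration point score $0$. In that case $L=0$. Since $r=1$, the miscoverage is at least

$$
\frac{1-o(1)}{m+1}=(K-o(1))\,\alpha.
$$

Given the $k$-th training list, the test point and the points of fold $k$ are exchangeable, so $P_k$ is valid. The algorithm depends only on the unordered collection of its training folds. Permuting the folds therefore permutes $P_1,\dots,P_K$ while leaving the law of the data unchanged, and these p-values are exchangeable. ∎
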